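\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Mean}{\operatorname{Mean}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Estimating Stochastic Linear Combinations of Non-linear Regressions\\ at the Optimal Rate under Unknown Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic linear combination of non-linear regressions mixes $k$ single index models on $\R^p$, with known and possibly non-monotone links, through observed random weights. Wang, Guo, Guan, Li and Xu estimated its parameters with $\ell_2$ error $O(\sqrt{p/n})$ for Gaussian variates and with $\ell_\infty$ error $O(1/\sqrt p+\sqrt{p/n})$ for a class of sub-Gaussian variates. The second bound does not vanish as $n$ grows, and both hide a factor $\sqrt k$. We give an estimator whose error in each component is $O(\sigma\sqrt{(p+\log(k/\delta))/n})$ with probability $1-\delta$, once $n\gtrsim(k+\sigma^2)(p+\log(k/\delta))$. Here $\sigma^2$ bounds the noise variance. The variates need only four moments, and their law is unknown. We first treat nearly Gaussian indices, and then identifiable parameters whose indices may be far from Gaussian. For independent coordinates with bounded symmetric unimodal densities, every bounded parameter with non-vanishing average derivative is recovered in time $\tilde O(np^2+nkp)$. This appears to be new even for $k=1$. At constant confidence and for $p\ge\log k$, the error and the sample size are optimal up to constants. We also prove coordinatewise and sparse versions.
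\end{abstract}

\section{Introduction}

Several index models of statistics and machine learning share the following form, which was studied by Wang, Guo, Guan, Li and Xu \cite{WGGLX}.

\begin{definition}[Stochastic Linear Combination of Non-linear Regressions]
Let $x\in\R^p$, $z_1,\dots,z_k\in\R$ and $\epsilon\in\R$ be independent and centered, with $\E z_j^2=1$. For known link functions $f_1,\dots,f_k$, put
\begin{equation}\label{eq:model}
y=\sum_{j=1}^k z_jf_j(\ip{\beta_j^*}{x})+\epsilon .
\end{equation}
One observes $n$ independent copies of $(x,z,y)$ and wants to recover $\beta_1^*,\dots,\beta_k^*\in\R^p$.
\end{definition}

With $k=1$ and a random sign $z_1$, this is non-linear regression, or learning a single neuron. With larger $k$ it is a varying index coefficient model with known links, or a two-layer network whose output weights are random and observed.

Least squares is non-convex in this model. The scaled least squares (SLS) estimator of \cite{WGGLX} avoids it by regressing $z_jy$ linearly on $x$ and rescaling the result. This has two costs. First, the regression vector is in general not parallel to $\beta_j^*$ when $x$ is not Gaussian. The resulting bias does not decrease with $n$, and it can be as large as $\beta_j^*$ itself when a few coordinates dominate. Second, the other $k-1$ components act as noise, even when $\epsilon=0$. We therefore ask:

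\medskip
\noindent{\bf Without knowing the law of $x$, can each $\beta_j^*$ be estimated efficiently, and as accurately as in a single linear regression with the same noise?}
\medskip

We show that it can, for a broad class of designs. Our contributions are the following.
\begin{enumerate}
\item When the indices $\ip{\beta_j^*}{x}$ satisfy Stein's identity up to a small constant, we obtain the error stated in the abstract in time $\tilde O(nkp)$ (Theorem \ref{thm:A}). This removes the factor $\sqrt k$ from the Gaussian theorem of \cite{WGGLX}. When the Fisher information is non-degenerate, it also removes the bias from their sub-Gaussian theorem. Four moments of $x$ suffice.
\item Our main result gives the same error and sample size with no restriction on how the mass of $\beta_j^*$ is spread over the coordinates (Theorem \ref{thm:B}). It assumes identifiability, which we prove for all product designs with bounded symmetric unimodal densities (Theorem \ref{thm:ident}).
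\item We give a coordinatewise bound of order $\sigma\sqrt{\log(kp)/n}$ for large $n$, a bound of order $\sigma\sqrt{s\log(kp)/n}$ for $s$-sparse parameters, and lower bounds matching Theorems \ref{thm:A} and \ref{thm:B} (Theorems \ref{thm:inf}--\ref{thm:low}).
\end{enumerate}
These results also address the three problems left open in \cite{WGGLX}: sparsity, sub-exponential variates and further acceleration.

Section \ref{sec:rel} reviews earlier work and Section \ref{sec:pre} states the assumptions and tools. Section \ref{sec:A} treats nearly Gaussian indices and Section \ref{sec:B} treats arbitrary ones. All proofs are in Section \ref{sec:pf}, and Section \ref{sec:con} concludes.

\section{Related Work}\label{sec:rel}

The closest work is \cite{WGGLX}, which builds on \cite{Bri,EBD}. We know of no later improvement of its bounds. A bias from non-Gaussian designs also appears in the guarantees for linear estimators in \cite{ALPV,GW}, and our Stein defect is a variant of the discrepancies in \cite{GW}. For unknown links, \cite{NYWK} avoids the bias by assuming that the score function of $x$ is known, and recovers each $\beta_j^*$ up to scale.

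For $k=1$, general designs can be handled when the link is monotone \cite{KKKS,YWLEZ} or has a dominant monotone part \cite{Wu}. The results we know for other links rely on rotational symmetry or approximate normality. Bruna, Pillaud-Vivien and Zweig \cite{BPZ} analyze noiseless stochastic gradient descent for spherically symmetric designs and for designs with nearly Gaussian projections. Han \cite{Han} analyzes gradient descent for independent sub-Gaussian coordinates, with bounds that contain logarithmic factors and grow with $\sqrt p\|\beta^*\|_\infty$. Das, Chatterjee and Batra \cite{DCB} combine a warm start with robust gradient descent, using $\tilde O(p)$ samples from a Gaussian design. These three papers admit some links that we exclude, and \cite{DCB} tolerates corruptions. Under our assumption on the link, Theorem \ref{thm:B} goes further by allowing heavy-tailed indices that are far from Gaussian, with $O(p)$ samples. The learners of \cite{DKM} work for all log-concave designs, but they concern classification error and use polynomially many samples.

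Several of our tools are borrowed. The split into a few large coordinates and a regular remainder follows the critical index method \cite{Ser}. Marginal screening appears in \cite{FFS}, where a lower bound on the marginal signal is assumed. We derive such a bound from the average derivative identity that underlies \cite{HS}. Our mean estimator combines median of means \cite{LM}, Gaussian rounding \cite{DL} and filtering \cite{DKKLMS}, as in \cite{HLZ}. We include its proof because we need a version that is uniform over a class. Robust means were used inside gradient descent in \cite{PSBR}, and shrinking clipping levels in \cite{GDG}. The one-step correction, soft thresholding and Assouad's method, used for Theorems \ref{thm:inf}--\ref{thm:low}, are classical.

\section{Preliminaries}\label{sec:pre}

Let $\Sigma=\E xx^T$ and $\|\beta\|_\Sigma=\|\Sigma^{1/2}\beta\|$, where $\|\cdot\|$ is the Euclidean norm. Put
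\[
v=\Sigma^{-1/2}x,\quad \theta_j=\Sigma^{1/2}\beta_j^*,\quad T_j=\ip{\beta_j^*}{x}=\ip{\theta_j}{v},\quad \mu_j=\E f_j'(T_j),\quad \beta_j^{ols}=\Sigma^{-1}\E[z_jyx].
\]

\begin{assumption}\label{as:1}
We have $\lambda I\preceq\Sigma\preceq\rho\lambda I$ and $\E\epsilon^2\le\sigma^2$, with $\lambda,\sigma>0$. For all $j$ and all unit vectors $u$, we have $\E z_j^4\le\kappa^4$ and $\E\ip uv^4\le\kappa^4$.
\end{assumption}

\begin{assumption}\label{as:2}
Each $f_j'$ is bounded by $L$ and is $G$-Lipschitz. Moreover $|\mu_j|\ge\mu>0$ and $\|\theta_j\|\le R$.
\end{assumption}

The conditions on the links are those of \cite[Assumption 2]{WGGLX}, in quantitative form.

\begin{definition}
The \emph{Stein defect} of $\theta\in\R^p$ is
\[
\mathsf S(\theta)=\sup_g\big\|\E[g(\ip\theta v)v]-\E[g'(\ip\theta v)]\,\theta\big\|,
\]
where $g$ ranges over functions whose derivative is bounded by $1$ and $1$-Lipschitz. We say that $v$ has \emph{constant conditional moments along $\theta$} if $\E[v_i\mid V_i]=0$ and $\E[v_i^2\mid V_i]=1$ for every $i$, where $V_i=\sum_{l\ne i}\theta_lv_l$.
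\end{definition}

For Gaussian $v$ the defect is zero, by Stein's lemma. Constant conditional moments is the design hypothesis of \cite[Theorems 4 and 5]{WGGLX}. It holds along every $\theta$ if the coordinates of $v$ are independent. The next lemma is the zero-bias estimate of \cite{EBD,WGGLX}, kept coordinate by coordinate.

\begin{lemma}\label{lem:stein}
Let $v$ have constant conditional moments along $\theta$, let $T=\ip\theta v$, and let $g'$ be bounded and $G$-Lipschitz. Then $|\E[g(T)v_i]-\theta_i\E g'(T)|\le2G\kappa^3\theta_i^2$ for every coordinate $i$. In particular $\mathsf S(\theta)\le2\kappa^3\|\theta\|\|\theta\|_\infty$.
\end{lemma}

Let $O_1,\dots,O_N$ be independent observations and $\xi_1,\dots,\xi_N$ independent random signs. For a class $\mathcal F$ of real functions, put $\Rad(\mathcal F)=\E\sup_{\phi\in\mathcal F}N^{-1}\sum_m\xi_m\phi(O_m)$. We use four published facts.
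\begin{itemize}
\item[(F1)] \emph{Symmetrization} \cite[Lemma 26.2]{SB}. For independent processes $X_m(\cdot)$ we have $\E\sup_t\sum_m(X_m(t)-\E X_m(t))\le2\E\sup_t\sum_m\xi_mX_m(t)$. The usual proof does not use identical distributions.
\item[(F2)] \emph{Contraction} \cite[Lemma 26.9]{SB}. If the $\varphi_m$ are $1$-Lipschitz and $\mathcal T\subset\R^N$, then $\E\sup_{t\in\mathcal T}\sum_m\xi_m\varphi_m(t_m)\le\E\sup_{t\in\mathcal T}\sum_m\xi_mt_m$.
\item[(F3)] If $v$ has independent coordinates with densities at most $D$, then its two-dimensional orthogonal projections have densities at most an absolute constant times $D^2$ \cite[Theorem 1.1]{RV}.
\item[(F4)] The symmetric unimodal laws on $\R$ are closed under convolution and weak limits \cite[Chapter 1]{DJ}.
\end{itemize}

\begin{lemma}\label{lem:mean}
There is a routine $\Mean$, with parameters $\gamma>0$ and a number of blocks $K$ dividing $N$, that takes $W(O_1),\dots,W(O_N)\in\R^d$, runs in time $O(Nd+K^2d+K^4)$, and has the following property for absolute constants $c,C$. Let $\mathcal W$ be a class of $\R^d$-valued functions and $\mathcal F=\{\ip Wu:W\in\mathcal W,\|u\|=1\}$. Suppose that $\E\phi^2\le\nu^2$ on $\mathcal F$ and $\gamma\ge C(\nu\sqrt{K/N}+\Rad(\mathcal F))$. Then, with probability at least $1-e^{-cK}$,
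\[
\sup_{W\in\mathcal W}\|\Mean(W)-\E W\|\le38\gamma .
\]
For a single $W$ we have $\Rad(\mathcal F)\le\nu\sqrt{d/N}$, so the error can be taken to be $O(\nu\sqrt{(d+K)/N})$.
\end{lemma}

\paragraph{Notations.}
From now on, constants and $O(\cdot)$ depend only on $\kappa,\rho,L,G,\mu,R$ and on the numbers $\alpha,D$ introduced below. They never depend on $n,k,p,\sigma,\lambda$ or the failure probability $\delta\in(0,1/2]$. Some are obtained by compactness and are not explicit. The algorithm is given $\sigma$, $\lambda$ and the bounds just listed. Time counts arithmetic operations and link evaluations, with $O(K^3)$ for a $K\times K$ eigenproblem, and $\tilde O$ hides powers of $\log(nkp/\delta)$ and $\log(2+1/\sigma)$.

We write $\Pi$ for Euclidean projection, $e_i$ for the standard basis, and $\psi_A(t)=\max\{-A,\min\{t,A\}\}$. For $B=(\beta_1,\dots,\beta_k)\in\R^{kp}$ and $\beta\in\R^p$, let
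\[
\res(B)=y-\sum_jz_jf_j(\ip{\beta_j}x),\qquad \mathcal D_j(\beta)=\|f_j(\ip\beta x)-f_j(T_j)\|_{L^2}.
\]
The true parameter is $B^*$, and $B[j,\beta]$ is $B$ with its $j$-th block replaced by $\beta$. In the algorithm and the proofs we take $f_j(0)=0$ and $\lambda=1$. This is arranged by subtracting $\sum_jz_jf_j(0)$ from $y$ and rescaling $x$. Batch sizes are rounded down to a multiple of the number of blocks.

\section{Gaussian and Nearly Gaussian Case}\label{sec:A}

Our starting observation is that linear regression only has to locate each $\beta_j^*$ to constant accuracy. The equations $\E[z_j\res(B^*)\phi(x)]=0$ hold exactly for every design, so solving them locally removes the bias. The left side of the $j$-th equation involves only the $j$-th block of the parameter. Errors in the other blocks therefore add variance but no bias.

Algorithm \ref{alg} first finds a warm start. It then refines all blocks together until the residual is as small as the noise, and finally refines each block separately. Its constants $r_0,h,q,A,C_0$ are fixed in Section \ref{sec:pf}, and
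\[
K=\lceil C_0\log(2kp/\delta)\rceil,\qquad \omega=\sqrt{(p+K)/n},\qquad l_0=\lceil q^{-1}\log(1/\omega)\rceil .
\]

\begin{algorithm}[ht]
\caption{Refined Scaled Least Squares}\label{alg}
Each stage uses its own third of the data. Stages 1 and 2 call $\Mean$ with $K$ blocks.
\begin{enumerate}
\item For each $j$, estimate $\beta_j^{ols}$ and list a finite grid of its multiples. On a fresh batch, let $\beta_j^0$ be the candidate $\beta$ that minimizes $\Mean\big(f_j(\ip\beta x)^2-2z_jyf_j(\ip\beta x)\big)$. Let $\mathcal C_j$ be the ball of radius $r_0$ about $\beta_j^0$, and put
\[
\mathcal C=\textstyle\prod_j\mathcal C_j,\qquad J_j=z_jf_j'(\ip{\beta_j^0}x)\,x,\qquad J=(J_1,\dots,J_k).
\]
\item Set $B=(\beta_1^0,\dots,\beta_k^0)$ and $a=r_0\sqrt k$. While $a\ge\sigma$, repeat on the same data
\[
B\leftarrow\Pi_{\mathcal C}\big(B+ha\Mean(\psi_A(\res(B)/a)\,J)\big),\qquad a\leftarrow(1-q)a .
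\]
Call the result $\tilde B$.
\item For each $j$, start from $\beta=\tilde\beta_j$. For $l=l_0,\dots,1$, take a fresh batch of size $n/(6l^2)$, shared by all $j$, and with $lK$ blocks set
\[
\beta\leftarrow\Pi_{\mathcal C_j}\big(\beta+h\Mean(\res(\tilde B[j,\beta])\,J_j)\big).
\]
Return the last iterate as $\hat\beta_j$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:A}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and suppose that for some $\alpha>0$ and all $j$,
\begin{equation}\label{eq:fisher}
\E[f_j'(T_j)^2vv^T]\succeq\alpha^2I .
\end{equation}
There are constants $\eta,C>0$ such that, if $\max_j\mathsf S(\theta_j)\le\eta$ and
\begin{equation}\label{eq:n}
n\ge C(k+\sigma^2)\big(p+\log(k/\delta)\big),
\end{equation}
then with probability at least $1-\delta$ the output of Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:rate}
\max_{j\in[k]}\|\hat\beta_j-\beta_j^*\|_\Sigma\le C\sigma\sqrt{\frac{p+\log(k/\delta)}n}.
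\end{equation}
\end{theorem}

If $\epsilon=0$, every $\sigma>0$ is admissible. Then $O(k(p+\log(k/\delta)))$ observations give any desired accuracy. Condition \eqref{eq:fisher} says that the Fisher information under Gaussian noise is non-degenerate. It is automatic in the main examples.

\begin{proposition}\label{prop}
Let Assumptions \ref{as:1} and \ref{as:2} hold.
\begin{enumerate}
\item[(a)] If $\ip uv$ has density at most $D$ for every unit $u$, then \eqref{eq:fisher} holds with a constant $\alpha$. In particular, Theorem \ref{thm:A} applies to Gaussian $x$.
\item[(b)] If $v$ has independent coordinates, possibly discrete, and $\max_j\|\theta_j\|_\infty$ is below a suitable constant, then Theorem \ref{thm:A} applies.
\end{enumerate}
\end{proposition}

\begin{remark}
The bounds of \cite{WGGLX} are proportional to the sub-Gaussian norm of $yz_j$, which is at least of order $\sqrt k$ when the components have unit size. This loss is inherent in SLS. Take identity links, unit vectors $\beta_j^*$, standard Gaussian $x,z$ and $\epsilon=0$. Then SLS is linear regression of $z_jy$ on $x$, and its asymptotic covariance is $n^{-1}\E[(2T_j^2+\sum_{l\ne j}T_l^2)xx^T]\succeq(k+1)I/n$.
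\end{remark}

\begin{remark}
Theorem 5 of \cite{WGGLX} assumes $\|x\|\le r$ and a diagonally dominant $\Sigma^{1/2}$. As shown there, these give $\|\theta_j\|_\infty\le2r\sqrt{\rho/p}\,\|\beta_j^*\|_\infty$. For bounded $r$ and $\|\beta_j^*\|_\infty$, Lemma \ref{lem:stein} then gives $\mathsf S(\theta_j)=O(p^{-1/2})$. So Theorem \ref{thm:A} applies once $p$ exceeds a constant, provided \eqref{eq:fisher} holds. Outside the cases of Proposition \ref{prop}, this is an added hypothesis. In exchange, we need no assumption on the roots or monotonicity of a scale equation.
\end{remark}

\begin{remark}
For sub-Gaussian $v$, Theorem \ref{thm:A} needs no bound on $\rho$. With probability $1-\delta$, the sample covariance $\hat\Sigma$ of $O(p+\log(1/\delta))$ further observations lies between $\Sigma/2$ and $2\Sigma$, with a constant depending on the sub-Gaussian norm \cite[Section 4.7]{Ver}. Passing to $\hat\Sigma^{-1/2}x$ gives $\rho=4$. It changes $v$ and the $\theta_j$ by a common orthogonal map, which preserves the hypotheses and \eqref{eq:rate}.
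\end{remark}

\paragraph{Time Complexity Analysis.}
Stage 1 makes $O(k)$ calls to $\Mean$ in dimension at most $p$. Stage 2 makes $O(\log(2+k/\sigma^2))$ calls in dimension $kp$. Once the residuals of $\tilde B$ are stored, Stage 3 costs $\tilde O(np)$ for each $j$. The total is $\tilde O(nkp)$, which is nearly linear in the input size for fixed $k$. In comparison, SLS takes time $O(np^2)$, and the error bound of its faster version depends on the sub-sample size in place of $n$.

\section{Extension to Arbitrary Parameters}\label{sec:B}

When $\theta_j$ has large coordinates, no multiple of $\beta_j^{ols}$ need be close to $\beta_j^*$. For example, let $x$ be uniform on $[-\sqrt3,\sqrt3]^p$, $f_j=\sin$ and $\beta_j^*=ae_1$, where $a>0$ solves $\tan(\sqrt3a)=\sqrt3a$. Then $\mu_j=\sin(\sqrt3a)/(\sqrt3a)\ne0$, but $\beta_j^{ols}=0$.

Lemma \ref{lem:stein} shows that this failure is confined to a few coordinates. Up to an error $O(\tau)$, the vector $\beta_j^*$ is a combination of $\beta_j^{ols}$ and of the vectors $\Sigma^{-1/2}e_i$ with $|\theta_{j,i}|>\tau$. There are at most $R^2/\tau^2$ of these, so we enlarge the list in Stage 1 by a grid of such combinations. When the coordinates are independent with bounded densities, we can also find the relevant $i$ directly. A large coordinate may be uncorrelated with the response, but $\mu_j\ne0$ forces its marginal regression function to be non-constant (Lemma \ref{lem:screen}).

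\begin{theorem}[Main theorem]\label{thm:B}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $v$ have constant conditional moments along each $\theta_j$. Suppose that for some $\alpha>0$ and all $j$,
\begin{equation}\label{eq:ident}
\mathcal D_j(\beta)\ge\alpha\|\beta-\beta_j^*\|_\Sigma\qquad\text{for all }\beta\in\mathbb B:=\{\beta:\lambda\|\beta\|^2\le R^2\}.
\end{equation}
Under \eqref{eq:n}, Algorithm \ref{alg} with the enlarged list satisfies \eqref{eq:rate} with probability at least $1-\delta$, and runs in time $\tilde O(nkp^C)$. If the coordinates of $v$ are independent with densities at most $D$, the time is $\tilde O(np^2+nkp)$.
\end{theorem}

Some identifiability condition is unavoidable. For $x$ uniform on $\{\pm1\}^p$ and $f_j=\sin$, the parameters $\beta_j^*$ and $\beta_j^*+2\pi e_1$ generate the same data. For the following designs, however, no extra condition is needed.

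\begin{theorem}\label{thm:ident}
Let the coordinates of $v$ be independent, with symmetric unimodal densities bounded by $D$. Then Assumptions \ref{as:1} and \ref{as:2} imply \eqref{eq:ident}, with $\alpha>0$ depending only on $\kappa,\rho,L,G,\mu,R,D$.
\end{theorem}

This covers the example above. The marginals may be unknown and different from each other, for instance uniform, Laplace, or Student with five degrees of freedom.

The sub-Gaussian theorem of \cite{WGGLX} is stated in the $\ell_\infty$ norm. In that norm one further step gives a better rate.

\begin{theorem}\label{thm:inf}
Under the hypotheses of Theorem \ref{thm:A} or \ref{thm:B}, one can compute in additional time $\tilde O(nkp^2)$ vectors $\check\beta_j$ such that, with probability at least $1-\delta$,
\[
\max_j\|\check\beta_j-\beta_j^*\|_\infty\le\frac{C\sigma}{\sqrt\lambda}\Big(\sqrt{\frac{\log(2kp/\delta)}n}+\frac{(1+\sigma)p}n\Big).
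\]
\end{theorem}

For sparse parameters, the sample size may be much smaller than $p$.

\begin{theorem}\label{thm:sparse}
Let each $\beta_j^*$ have at most $s\ge1$ non-zero coordinates. Assume the hypotheses of Theorem \ref{thm:A}, or those of Theorem \ref{thm:B} with $\Sigma$ diagonal, but replace \eqref{eq:n} by
\[
n\ge C\big(k\log^2(e+k/\sigma^2)+\sigma^2\big)\,s\log(2kp/\delta).
\]
Then a polynomial-time estimator, given $s$, satisfies $\max_j\|\hat\beta_j-\beta_j^*\|_\Sigma\le C\sigma\sqrt{s\log(2kp/\delta)/n}$ with probability at least $1-\delta$.
\end{theorem}

We close this section with the lower bounds.

\begin{theorem}\label{thm:low}
\begin{enumerate}
\item[(a)] Fix a design, $L$-Lipschitz links, a point $\bar B$ and an index $j$, and let $\epsilon\sim N(0,\sigma^2)$. For every estimator there is a parameter $B^*=\bar B[j,\beta_j^*]$, with $\|\beta_j^*-\bar\beta_j\|_\Sigma=\frac\sigma{2L}\sqrt{p/n}$, at which $\|\hat\beta_j-\beta_j^*\|_\Sigma\ge\frac\sigma{6L}\sqrt{p/n}$ with probability at least $1/7$.
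\item[(b)] Let the links be the identity, $x\sim N(0,I)$, $\epsilon=0$ and $n\le kp/2$. For every estimator there is $B^*$ with $\|B^*\|=R$ at which $\|\hat B-B^*\|\ge R/2$ with probability at least $1/6$.
\end{enumerate}
\end{theorem}

Part (a), with identity links and a Gaussian design, shows that the rate $\sigma\sqrt{p/n}$ is optimal and that a small error requires $n\gtrsim\sigma^2p$. Part (b) shows that an error proportional to $\sigma$ requires $n\gtrsim kp$.

\section{Omitted Proofs}\label{sec:pf}

The constants are chosen in the order $h,q,r_0$, then $\tau,M,\eta$, then $A$, then $C_0$, and last the constant in \eqref{eq:n}. Note that $p+K=O(p+\log(k/\delta))$. Whenever a fresh batch is used, we condition on the earlier data and on the success of the earlier steps. The parameter $\gamma$ of each call to $\Mean$ is set from the moment bound given for that call.

\subsection{Basic tools}

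\begin{proof}[\bf Proof of Lemma \ref{lem:stein}]
Write $g(T)=g(V_i)+\theta_iv_ig'(V_i)+Q$ with $|Q|\le G\theta_i^2v_i^2/2$. Conditioning on $V_i$ gives $\E[g(T)v_i]=\theta_i\E g'(V_i)+\E[Qv_i]$. We have $|\E[Qv_i]|\le G\kappa^3\theta_i^2/2$ and $|\E g'(V_i)-\E g'(T)|\le G|\theta_i|$. Since $\kappa\ge1$, the first claim follows. The second uses $\sum_i\theta_i^4\le\|\theta\|^2\|\theta\|_\infty^2$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:mean}]
Let $Z_1,\dots,Z_K$ be the block averages of $W$, and let $Y_b=Z_b-\E W$.

\emph{Most blocks are accurate in each direction.} Let $\chi(t)=\min\{1,(2|t|/\gamma-1)_+\}$ and $F=\sup_{W,\|u\|=1}K^{-1}\sum_b\chi(\ip{Y_b}u)$. Chebyshev's inequality gives $\E\chi(\ip{Y_b}u)\le4\nu^2K/(N\gamma^2)$. Apply (F1) and (F2) over the blocks, and then (F1) over the observations with the block signs fixed. This gives
\[
\E F\le\frac{4\nu^2K}{N\gamma^2}+\frac{8\Rad(\mathcal F)}\gamma\le\frac1{200}.
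\]
One block changes $F$ by at most $1/K$, so the bounded differences inequality gives $F\le1/100$ with probability $1-e^{-cK}$. On this event, for every $W$ and unit $u$, at most $K/100$ blocks have $|\ip{Y_b}u|>\gamma$. The rest of the proof is deterministic, for a fixed $W$.

\emph{A subset with small second moment.} Let $P\succeq0$ have trace $1$, and let $g\sim N(0,P)$. If $Y_b^TPY_b>64\gamma^2$, then the events $|\ip{Y_b}g|\le2\gamma$ and $\|g\|>2$ each have probability at most $1/4$. So $|\ip{Y_b}g|>\gamma\|g\|$ with probability at least $1/2$, and there are at most $K/50$ such $b$. Hence
\[
\max_P\min_w\sum_bw_bY_b^TPY_b\le64\gamma^2K,
\]
where $w\in[0,1]^K$ and $\sum_b(1-w_b)\le K/50$. By the minimax theorem, a single $w^*$ works for all $P$. The set $S=\{b:w_b^*\ge1/2\}$ satisfies $|S^c|\le K/25$ and $\sum_SY_bY_b^T\preceq128\gamma^2KI$.

\emph{The routine.} Start with weights $w_b=1$. Let $\bar Z$ be the weighted mean of the $Z_b$, and let $(\Lambda,u)$ be the top eigenpair of their weighted covariance. If $\Lambda\le10^4\gamma^2$, return $\bar Z$. Otherwise put $t_b=\ip{Z_b-\bar Z}u^2$, multiply each positive $w_b$ by $1-t_b/\max_{b':w_{b'}>0}t_{b'}$, and repeat. Return $0$ if all weights vanish. Each round sets a weight to zero, so there are at most $K$ rounds. Working with the Gram matrix gives the stated time.

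We show by induction that $S$ never loses more weight than $S^c$. While this holds, $\sum_Sw_b\ge23K/25$. The identity $(\sum_Sw_b)(\bar Z-\E W)=\sum_Sw_bY_b+\sum_{S^c}w_b(Z_b-\bar Z)$ and Cauchy--Schwarz give
\[
\|\bar Z-\E W\|\le\tfrac{25}{23}\big(\sqrt{128}\,\gamma+\sqrt\Lambda/5\big)\le13\gamma+\sqrt\Lambda/4 .
\]
If $\Lambda>10^4\gamma^2$, it follows that $(\sum_Sw_bt_b)^{1/2}\le\sqrt K(25\gamma+\sqrt\Lambda/4)\le\sqrt{K\Lambda}/2$. Since $\sum_bw_bt_b\ge23K\Lambda/25$, less than half of the weight removed in this round comes from $S$. This completes the induction. At termination the displayed bound is at most $38\gamma$.
\end{proof}

We next record some moment bounds. For functions $\phi_j$ of $x$, expanding the fourth power in $z$ and applying Minkowski's inequality gives $\|\sum_jz_j\phi_j\|_{L^4}^2\le\sqrt3\kappa^2\sum_j\|\phi_j\|_{L^4}^2$. Hence
\begin{equation}\label{eq:four}
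\|\res(B)-\epsilon\|_{L^4}\le C\|B-B^*\|,\qquad\|\ip JU\|_{L^4}\le C\|U\| .
\end{equation}
For a function $\phi$ of $x$, independence and \eqref{eq:four} give
\begin{align}
\E[z_j\res(B)\phi]&=\E\big[(f_j(T_j)-f_j(\ip{\beta_j}x))\phi\big],\label{eq:orth}\\
\|z_j\res(B)\phi\|_{L^2}&\le C(\sigma+\|B-B^*\|)\|\phi\|_{L^4}.\label{eq:var}
\end{align}
Taking $B=0$, we see that $z_jy\phi$ has mean $\E[f_j(T_j)\phi]$ and second moment at most $C(k+\sigma^2)\|\phi\|_{L^4}^2$.

We also use three elementary observations.
\begin{itemize}
\item[(O1)] \emph{Compactness.} Let $g_m(0)=0$, with $g_m'$ uniformly bounded and uniformly Lipschitz. Let $Y_m$ be random vectors in $\R$ or $\R^2$ with uniformly bounded fourth moments. By the theorems of Arzel\`a--Ascoli and Prokhorov, along a subsequence $g_m\to g$ and $g_m'\to g'$ locally uniformly, and $Y_m\to Y$ in law. By uniform integrability, $\E\Phi_m(Y_m)\to\E\Phi(Y)$ whenever continuous functions $\Phi_m$ converge locally uniformly to $\Phi$ and $|\Phi_m(t)|\le C(1+\|t\|^2)$. A common bound on the densities passes to $Y$.
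\item[(O2)] \emph{Level sets.} If $\Phi$ is $C^1$, $Y$ has a density and $\Phi(Y)$ is almost surely constant, then $\nabla\Phi(Y)=0$ almost surely. Indeed, by the implicit function theorem, the part of a level set where $\nabla\Phi\ne0$ is Lebesgue null.
\item[(O3)] \emph{Scale.} Let $Y$ be symmetric, with support a non-degenerate interval $I$. Let $g$ be $C^1$ with bounded derivative. If $g(tY)=g(Y)$ almost surely for some $t\ne1$, then $\E g'(Y)=0$. To see this, note that $g(tu)=g(u)$ on $I$ by continuity. If $|t|\ne1$, iterating multiplication by whichever of $t,1/t$ is a contraction gives $g=g(0)$ on $I$. If $t=-1$, then $g'$ is odd on $I$.
\end{itemize}

\subsection{The warm start}

In this subsection $j$ is fixed. We write $f,\theta,T,\beta^*,\mathcal D$ without the index, and $\theta_i$ is the $i$-th coordinate of $\theta$.

\begin{lemma}\label{lem:scale}
For every $r>0$ there is a constant $c_r>0$ with the following property. If $\mathsf S(\theta)\le c_r$, $|t|\le L/\mu$ and $\mathcal D(t\beta^*)\le c_r$, then $|t-1|\,\|\theta\|\le r$.
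\end{lemma}

\begin{proof}
Otherwise there is a sequence of instances, of any dimensions, with $\mathsf S(\theta)\to0$, $\mathcal D(t\beta^*)\to0$ and $|t-1|\|\theta\|>r$. By (O1), pass to limits $f,t,s,Y$ of $f,t,\|\theta\|,T$. Then $s>0$, $t\ne1$, $f(tY)=f(Y)$ almost surely, and $|\E f'(Y)|\ge\mu$.

Take the inner product with $\theta$ in the definition of $\mathsf S$. In the limit, $\E[Yg(Y)]=s^2\E g'(Y)$ for $g(u)=\sin au$ and $g(u)=\cos au$, for all real $a$. So the characteristic function of $Y$ solves $\varphi'(a)=-s^2a\varphi(a)$, and $Y\sim N(0,s^2)$. This contradicts (O3).
\end{proof}

Let $\phi_1,\phi_2,\dots$ enumerate the functions $\sin au$ and $\cos au$ with $a$ rational.

\begin{lemma}\label{lem:screen}
Let $v$ have independent coordinates with densities at most $D$. For every $\tau>0$ there is an integer $M$, depending only on $\tau$ and the constants, such that the scores
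\[
\pi_i=\max_{l\le M}\big|\operatorname{Cov}(f(T),\phi_l(v_i))\big|
\]
satisfy $\pi_i\le L|\theta_i|$ for all $i$, and $\pi_i\ge1/M$ whenever $|\theta_i|>\tau$.
\end{lemma}

\begin{proof}
Let $g(u)=\E f(\theta_iu+V_i)-\E f(V_i)$. By independence,
\[
\operatorname{Cov}(f(T),\phi_l(v_i))=\operatorname{Cov}(g(v_i),\phi_l(v_i)),\qquad\E g'(v_i)=\mu_j\theta_i .
\]
The bound $|g(u)|\le L|\theta_iu|$ gives the first claim. Also $g(0)=0$, and $g'$ is bounded by $LR$ and is $GR^2$-Lipschitz.

Suppose that for every $M$ some instance violates the second claim. By (O1), these have a limit $(g,Y)$ in which $Y$ has a density, $|\E g'(Y)|\ge\mu\tau$, and $\operatorname{Cov}(g(Y),\phi_l(Y))=0$ for all $l$. The finite signed measure $(g-\E g(Y))\,dP_Y$ has a continuous Fourier transform that vanishes on $\mathbb Q$, so the measure is zero. Thus $g(Y)$ is constant, and (O2) gives $g'(Y)=0$ almost surely. This is a contradiction.
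\end{proof}

\begin{lemma}\label{lem:warm}
Let $r_0>0$ be any constant. Under the hypotheses of Theorem \ref{thm:A} with $\eta$ small enough, or those of Theorem \ref{thm:B}, Stage 1 can be run within the stated time so that $\max_j\|\beta_j^0-\beta_j^*\|\le r_0$ with probability at least $1-\delta/3$.
\end{lemma}

\begin{proof}
We use a constant number of batches, shared by all $j$, and $O(kp^{O(1)})$ calls to $\Mean$. For large $C_0$, all calls succeed with probability $1-\delta/3$. Each call has $d\le p$ and, by \eqref{eq:var} and Assumption \ref{as:1}, $\nu^2=O(k+\sigma^2)$. By \eqref{eq:n}, its error can be made smaller than any prescribed constant. In the rest of this proof, $C$ does not depend on $\tau$ or $\eta$.

\emph{Linear algebra.} First estimate $\E[z_jyx]$, whose norm is at most $C$. Given a bounded vector $u$, the call $\Mean(\ip uxx)$ on a fresh batch approximates $\Sigma u$. Repeating this applies any fixed polynomial in $\Sigma$ to any constant accuracy. The functions $t^{-1}$ and $t^{-1/2}$ are uniform limits of polynomials on $[1,\rho]$. We therefore obtain $\hat b$ with $\|\hat b-\beta_j^{ols}\|\le\eta$. For Theorem \ref{thm:B} we also obtain $\hat w_i$ with $\|\hat w_i-w_i\|\le\eta$ for all $i$, where $w_i=\Sigma^{-1/2}e_i$. The $\hat w_i$ are shared by all $j$ and cost $\tilde O(np^2)$. By \eqref{eq:orth},
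\begin{equation}\label{eq:ols}
\beta_j^{ols}=\mu_j\beta^*+\Sigma^{-1/2}\zeta,\qquad\zeta=\E[f(T)v]-\mu_j\theta .
\end{equation}

\emph{Selection.} The criterion in Stage 1 has expectation $\mathcal D(\beta)^2-\E f(T)^2$. We estimate it to within $\eta^2$ for every candidate. Since $\mathcal D$ is $L\sqrt\rho$-Lipschitz and vanishes at $\beta^*$,
\begin{equation}\label{eq:select}
\mathcal D(\beta_j^0)\le C\min_{\beta\text{ in the list}}\|\beta-\beta^*\|+2\eta .
\end{equation}

\emph{The list for Theorem \ref{thm:A}.} It consists of the vectors $t\hat b$ with $t\in\eta\mathbb Z\cap[-1/\mu,1/\mu]$. Here $\|\zeta\|\le\max\{L,G\}\eta$. By \eqref{eq:ols}, each $t\hat b$ is within $C\eta$ of $t\mu_j\beta^*$, and some candidate is within $C\eta$ of $\beta^*$. By \eqref{eq:select}, the selected $t$ has $\mathcal D(t\mu_j\beta^*)\le C\eta$. Also $|t\mu_j|\le L/\mu$. For small $\eta$, Lemma \ref{lem:scale} with $r=r_0/2$ gives $\|\beta_j^0-\beta^*\|\le r_0/2+C\eta\le r_0$.

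\emph{The list for Theorem \ref{thm:B}.} Let $H=\{i:|\theta_i|>\tau\}$, so $|H|\le s_0:=R^2/\tau^2$. Lemma \ref{lem:stein} gives $|\zeta_i|\le C\theta_i^2$, and hence $(\sum_{i\notin H}\zeta_i^2)^{1/2}\le C\tau$. By \eqref{eq:ols},
\[
\Big\|\beta^*-\mu_j^{-1}\beta_j^{ols}+\mu_j^{-1}\sum_{i\in H}\zeta_iw_i\Big\|\le C\tau .
\]
All coefficients here are bounded by $C_1=(1+2G\kappa^3R^2)/\mu$. The enlarged list consists of the vectors
\[
\Pi_{\mathbb B}\Big(t_0\hat b+\sum_{i\in S}t_i\hat w_i\Big),\qquad S\subset[p],\quad|S|\le s_0,\quad t_0,t_i\in\eta\mathbb Z\cap[-C_1,C_1].
\]
It has $O(p^{s_0})$ members. Since $\beta^*\in\mathbb B$, some member with $S=H$ is within $C(\tau+(1+s_0)\eta)$ of $\beta^*$. Now \eqref{eq:select} and \eqref{eq:ident} give $\|\beta_j^0-\beta^*\|\le C(\tau+(1+s_0)\eta)$. This is at most $r_0$ if we choose first $\tau$ and then $\eta$ small enough.

\emph{Shortening the list.} Suppose that the coordinates are independent with bounded densities, and take $M$ from Lemma \ref{lem:screen}. Let $\hat v_i=\ip{\hat w_i}x$, so that $\|\hat v_i-v_i\|_{L^2}\le\sqrt\rho\,\eta$. On a fresh batch, estimate the three means in
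\[
\E[z_jy\phi_l(\hat v_i)]-\E[z_jy]\,\E[\phi_l(\hat v_i)]=\operatorname{Cov}(f(T),\phi_l(\hat v_i)).
\]
The functions $\phi_1,\dots,\phi_M$ are Lipschitz, so for small $\eta$ this determines every $\pi_i$ to within $1/(3M)$. Keep the coordinates whose estimated score is at least $2/(3M)$. By Lemma \ref{lem:screen}, all of $H$ is kept, and every kept $i$ has $|\theta_i|\ge1/(3ML)$. So at most $(3MLR)^2$ coordinates are kept. Restricting $S$ to them leaves a list of constant size that still includes $S=H$. The scores for all $j$ cost $\tilde O(np^2+nkp)$.
\end{proof}

\subsection{The refinement}

Condition \eqref{eq:ident} implies \eqref{eq:fisher}. Indeed, take $\beta=\beta_j^*+tu$ and let $t\downarrow0$. Dominated convergence gives $\E[f_j'(T_j)^2\ip ux^2]\ge\alpha^2\|u\|_\Sigma^2$ for all $u$ in an open half-space. This extends to all $u$ by symmetry and continuity. We may therefore treat both theorems together.

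Put $h=1/(\rho L^2)$, $q=h\alpha^2/4$ and $H_j(\beta)=\E[f_j'(\ip\beta x)^2xx^T]$.

\begin{lemma}\label{lem:contr}
If $r_0$ is a small enough constant and $B^*\in\mathcal C$, then for all $B\in\mathcal C$ and all $j$,
\[
\big\|\beta_j+h\E[\res(B)J_j]-\beta_j^*\big\|\le(1-2q)\|\beta_j-\beta_j^*\|,\qquad\tfrac12\alpha^2I\preceq H_j(\beta_j)\preceq h^{-1}I .
\]
\end{lemma}

\begin{proof}
We have $\alpha^2I\preceq H_j(\beta_j^*)\preceq h^{-1}I$, so $\|I-hH_j(\beta_j^*)\|_{op}\le1-4q$. Let $\Delta=\beta_j-\beta_j^*$, so $\|\Delta\|\le2r_0$. By Taylor's formula,
\[
\big|(f_j(\ip{\beta_j}x)-f_j(T_j))f_j'(\ip{\beta_j^0}x)-f_j'(T_j)^2\ip\Delta x\big|\le LG|\ip\Delta x|\big(|\ip\Delta x|+|\ip{\beta_j^0-\beta_j^*}x|\big).
\]
Multiply by $|\ip ux|$ for a unit vector $u$, and use \eqref{eq:orth} and H\"older's inequality. This gives $\|\E[\res(B)J_j]+H_j(\beta_j^*)\Delta\|\le Cr_0\|\Delta\|$. In the same way, $\|H_j(\beta_j)-H_j(\beta_j^*)\|_{op}\le Cr_0$. Choose $r_0$ with $Cr_0\le\alpha^2/2$. The upper bound on $H_j(\beta_j)$ follows from $|f_j'|\le L$.
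\end{proof}

\begin{lemma}\label{lem:joint}
If $B^*\in\mathcal C$ and \eqref{eq:n} holds, then $\|\tilde B-B^*\|\le\sigma$ with probability at least $1-\delta/3$.
\end{lemma}

\begin{proof}
Stage 2 reuses its $N\asymp n$ observations, so we need a bound that is uniform in $B$ and $a$. Put $\vartheta=\sqrt{kp/N}$ and $a_*=1/(A^3kp)$. In this proof $C$ does not depend on $A$. The scales $a$ visited by the algorithm are deterministic. Let each visited scale above $a_*$ form a group by itself, and let $[\sigma,a_*]$ form one more group if it is non-empty. There are $O(\log(2Akp))$ groups, however small $\sigma$ is. Fix a group and define
\[
\mathcal F_1=\{\res(B)/a:\ a\text{ in the group},\ \|B-B^*\|\le a\},\qquad\mathcal F_2=\{\ip JU:\|U\|=1\}.
\]

\emph{The two factors.} We have $\Rad(\mathcal F_2)\le(\E\|J\|^2/N)^{1/2}\le C\vartheta$. We claim that
\begin{equation}\label{eq:F1}
\Rad(\mathcal F_1)\le C(\vartheta+A^{-3}).
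\end{equation}
Write $\Delta=B-B^*$. For a single scale, the term $\epsilon/a$ does not depend on $B$ and contributes zero. Given the $x_m$ and $\xi_m$, the $Nk$ variables $\xi_mz_{m,j}$ are independent and centered. Applying (F1) and (F2) over the pairs $(m,j)$, with new signs $\xi_{m,j}$, gives
\[
\Rad(\mathcal F_1)\le\frac{2L}{aN}\,\E\sup_{\|\Delta\|\le a}\sum_{m,j}\xi_{m,j}z_{m,j}\ip{\Delta_j}{x_m}\le2L\sqrt\rho\,\vartheta .
\]
For the group $[\sigma,a_*]$, Taylor's formula gives
\[
\frac{\res(B)}a=\frac\epsilon a-\sum_jz_jf_j'(T_j)\ip{\Delta_j/a}x+Q,\qquad|Q|\le Ga_*\|x\|^2\sum_j|z_j| .
\]
The three terms contribute at most $N^{-1/2}$, $C\vartheta$ and $G\rho a_*kp=G\rho A^{-3}$. This proves \eqref{eq:F1}.

\emph{The product.} Let $\mathcal F=\{\psi_A(g_1)g_2:g_1\in\mathcal F_1,g_2\in\mathcal F_2\}$. With $s=\psi_1(g_1/A)$ and $t=\psi_1(g_2/A^2)$,
\[
|\psi_A(g_1)g_2-A^3st|\le A(|g_2|-A^2)_+ .
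\]
We have $st=((s+t)^2-(s-t)^2)/4$, and $u\mapsto u^2/4$ is $1$-Lipschitz on $[-2,2]$. By (F2), the functions $A^3st$ have complexity at most $2A^2\Rad(\mathcal F_1)+2A\Rad(\mathcal F_2)$. Next, $\E(|g_2|-A^2)_+\le A^{-2}\E g_2^2\le CA^{-2}$. By (F1) and (F2), the expected supremum of the empirical mean of $A(|g_2|-A^2)_+$ is at most $C/A+2A\Rad(\mathcal F_2)$. Altogether,
\[
\Rad(\mathcal F)\le C(A^2\vartheta+1/A),\qquad\sup_{\phi\in\mathcal F}\E\phi^2\le CA^2 .
\]

\emph{The clipping bias.} We have $|g_1-\psi_A(g_1)|\le g_1^2/A$. Also $\E[g_1^2|g_2|]\le C$, by \eqref{eq:four}, the independence of $\epsilon$ and the bound $a\ge\sigma$. So clipping changes $\E[g_1J]$ by at most $C/A$ in norm.

\emph{The iteration.} Take $\gamma=q/(76h)$. Choose $A$ large, then $C_0$ large enough for a union bound over the groups, and then $N/(kp+K)$ large. By Lemma \ref{lem:mean}, with probability $1-\delta/3$,
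\[
\big\|ha\Mean(\psi_A(\res(B)/a)J)-h\E[\res(B)J]\big\|\le qa
\]
for every visited $a$ and every $B$ with $\|B-B^*\|\le a$. Initially $\|B-B^*\|\le r_0\sqrt k=a$. Projection onto $\mathcal C$ does not increase the distance to $B^*$. By Lemma \ref{lem:contr}, one step therefore turns the bound $a$ into $(1-2q)a+qa=(1-q)a$. The loop ends with $a<\sigma$.
\end{proof}

\begin{proof}[\bf Proof of Theorems \ref{thm:A} and \ref{thm:B}]
Condition on the events of Lemmas \ref{lem:warm} and \ref{lem:joint}. By \eqref{eq:n}, we may assume that $\omega$, and hence $l_0^{3/2}\omega$, is below any given constant. The batches of Stage 3 have total size less than $n/3$, and batch $l$ has at least $lK$ observations.

Fix $j$. Let $d_l$ be the distance to $\beta_j^*$ before step $l$, and let $d_0$ be the final distance. We have $d_{l_0}\le\sigma$. If $d_l\le\sigma$, then $\|\tilde B[j,\beta]-B^*\|\le2\sigma$, so \eqref{eq:var} allows $\nu=C\sigma$. By Lemmas \ref{lem:mean} and \ref{lem:contr}, with probability $1-e^{-clK}$,
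\begin{equation}\label{eq:rec}
d_{l-1}\le(1-2q)d_l+C\sigma l^{3/2}\omega .
\end{equation}
The last term is at most $2q\sigma$, so $d_{l-1}\le\sigma$ and the induction continues. Unrolling \eqref{eq:rec} gives
\[
d_0\le(1-2q)^{l_0}\sigma+C\sigma\omega\sum_{l\ge1}(1-2q)^{l-1}l^{3/2}\le C'\sigma\omega .
\]
This stage fails with probability at most $k\sum_{l\ge1}e^{-clK}\le\delta/3$. Since $\|\cdot\|_\Sigma\le\sqrt\rho\|\cdot\|$, we obtain \eqref{eq:rate}.
\end{proof}

\subsection{Verifying the hypotheses}

We again drop the index $j$.

\begin{proof}[\bf Proof of Proposition \ref{prop}]
Let $F=(f')^2$ and $U=\ip uv$ for a unit vector $u$. Then $0\le F\le L^2$ and $\E F(T)\ge\mu^2$. For $a>0$,
\begin{equation}\label{eq:small}
\E[F(T)U^2]\ge a^2\big(\E F(T)-L^2\,\mathbb P(|U|<a)\big).
\end{equation}
Part (a) follows by taking $a=\mu^2/(4DL^2)$.

For (b) we use Lindeberg's replacement method. Let $(T',U')$ be defined like $(T,U)$ from a standard Gaussian vector. Let $F_t$ be the convolution of $F$ with $N(0,t^2)$, where $t\le1$. Since $F$ is Lipschitz, $|F_t-F|\le Ct$, and the first three derivatives of $F_t$ are bounded by $Ct^{-2}$.

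Replace the coordinates of $v$ by Gaussians one at a time. At coordinate $i$, with value $X$, the function to be averaged is
\[
F_t(T_0+\theta_iX)\,(U_0^2+2U_0u_iX+u_i^2X^2),
\]
where $(T_0,U_0)$ is independent of $X$ and $\E U_0^2\le1$. Expand $F_t$ to orders $2$, $1$ and $0$ in the three terms. The result is a quadratic polynomial in $X$, whose mean is unchanged by the replacement, plus a remainder bounded by
\[
Ct^{-2}|X|^3\big(|\theta_i|^3U_0^2+\theta_i^2|u_iU_0|+|\theta_i|u_i^2\big).
\]
Summing over $i$ gives $|\E F(T)U^2-\E F(T')U'^2|\le C(t+t^{-2}\|\theta\|_\infty)$. The same argument gives this bound for $|\E F(T)-\E F(T')|$.

Choose $t$ and then $\|\theta\|_\infty$ small. Then $\E F(T')\ge\mu^2/2$, and \eqref{eq:small} for $(T',U')$ yields \eqref{eq:fisher} with $\alpha$ depending only on $\mu$ and $L$. Decreasing $\|\theta\|_\infty$ further gives $\mathsf S(\theta)\le\eta$ by Lemma \ref{lem:stein}.
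\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:ident}]
We may assume $p\ge2$, by appending a Gaussian coordinate and enlarging $\kappa$ and $D$. For $\beta\in\mathbb B\setminus\{\beta^*\}$, choose orthonormal $u_1,u_2$ such that
\[
\theta=su_1,\qquad\Sigma^{1/2}(\beta-\beta^*)=t(a_1u_1+a_2u_2),\qquad s\ge0,\quad t>0,\quad a_1^2+a_2^2=1 .
\]
The numbers $s,t$ are bounded. Put $Y=(\ip{u_1}v,\ip{u_2}v)$ and $U=a_1Y_1+a_2Y_2$. Then
\[
\frac{\mathcal D(\beta)}{\|\beta-\beta^*\|_\Sigma}=\|Q\|_{L^2},\qquad Q=U\int_0^1f'(sY_1+rtU)\,dr .
\]
Suppose that this ratio tends to zero along a sequence of instances. Pass to a limit by (O1), keeping the notation. By (F3), $Y$ has a density. By (F4), $Y_1$ and $U$ are symmetric and unimodal, so their supports are non-degenerate intervals centered at $0$. Moreover $Q=0$ almost surely and $|\E f'(sY_1)|\ge\mu$. We show that $\E f'(sY_1)=0$ in every case, which is a contradiction.

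If $t=0$, then $f'(sY_1)=0$ almost surely, because $U\ne0$ almost surely. So let $t>0$. Then $f(sY_1+tU)=f(sY_1)$ almost surely, and there are three cases.
\begin{itemize}
\item If $s=0$, then $f$ is constant near $0$, so $f'(0)=0$.
\item If $s>0$ and $a_2=0$, apply (O3) to $sY_1$ with the factor $1+ta_1/s\ne1$.
\item If $s>0$ and $a_2\ne0$, apply (O2) to $\Phi(y_1,y_2)=f((s+ta_1)y_1+ta_2y_2)-f(sy_1)$. The derivative in $y_2$ gives $f'(sY_1+tU)=0$ almost surely. The derivative in $y_1$ then gives $f'(sY_1)=0$ almost surely.\qedhere
\end{itemize}
\end{proof}

\subsection{Coordinatewise, sparse and lower bounds}

\begin{proof}[\bf Proof of Theorem \ref{thm:inf}]
Run Algorithm \ref{alg} on half of the data with $\delta/2$ in place of $\delta$. Fix $j$ and $i$. Put $\Delta=\hat\beta_j-\beta_j^*$ and $H=H_j(\hat\beta_j)$. Then $\|\Delta\|\le\min\{\sigma,C\sigma\omega\}$. By Lemma \ref{lem:contr}, $\|I-hH\|_{op}\le1-2q$ and $\|H^{-1}e_i\|\le2/\alpha^2$.

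On another quarter of the data, start from $u=0$ and iterate
\[
u\leftarrow u+h\big(e_i-\Mean(f_j'(\ip{\hat\beta_j}x)^2\ip uxx)\big),
\]
projecting each time onto the ball of radius $2/\alpha^2$ about $0$. Use the schedule of Stage 3. The distance to $H^{-1}e_i$ obeys \eqref{eq:rec} with a constant in place of $\sigma$, so finally $\|u-H^{-1}e_i\|\le C\omega$.

On the last quarter, set
\[
\check\beta_{j,i}=\hat\beta_{j,i}+\Mean(W),\qquad W=z_j\res(\tilde B[j,\hat\beta_j])\,f_j'(\ip{\hat\beta_j}x)\ip ux .
\]
By \eqref{eq:orth} and Taylor's formula,
\[
\E W=-u^TH\Delta+O(\|\Delta\|^2)=-\Delta_i+O(\sigma(1+\sigma)\omega^2).
\]
The variable $W$ is scalar, and $\E W^2\le C\sigma^2$ by \eqref{eq:var}. So $\Mean$ adds an error $O(\sigma\sqrt{K/n})$. By \eqref{eq:n}, $(1+\sigma)K/n=O(\sqrt{K/n})$. A union bound over the $kp$ pairs $(j,i)$ finishes the proof, and undoing the rescaling of $x$ gives the factor $\lambda^{-1/2}$.
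\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:sparse}]
Let $\mathrm{ST}_t$ be coordinatewise soft thresholding at level $t$, which is $1$-Lipschitz. If $\beta^\circ$ is $s$-sparse and $\|w\|_\infty\le t$, then
\[
\|\mathrm{ST}_t(u+w)-\beta^\circ\|\le\|u-\beta^\circ\|+\|\mathrm{ST}_t(\beta^\circ+w)-\beta^\circ\|\le\|u-\beta^\circ\|+2t\sqrt s .
\]
Consider an ideal update $u=\beta+h'\E W$ with a constant step $h'$. We carry it out by applying $\Mean$ to each coordinate of $W$ on a fresh batch, and then thresholding at $t=C\nu\sqrt{K/N}$. With probability $1-pe^{-cK}$, the distance to $\beta^\circ$ exceeds that of the ideal update by at most $C\nu\sqrt{sK/N}$. We use this update in all three stages.

\emph{Stage 1.} Under the hypotheses of Theorem \ref{thm:A}, let $\beta^\circ=\mu_j\beta_j^*$. Under those of Theorem \ref{thm:B}, let $\beta^\circ=\beta_j^{ols}$, which is $s$-sparse by \eqref{eq:ols} and Lemma \ref{lem:stein} because $\Sigma$ is diagonal. In both cases $\|\beta^\circ-\beta_j^{ols}\|\le C\eta$. Starting from $b=0$, use the ideal update
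\[
b\mapsto b+\rho^{-1}\E[(z_jy-\ip bx)x]=b+\rho^{-1}\Sigma(\beta_j^{ols}-b).
\]
Its distance to $\beta^\circ$ is at most $(1-1/\rho)\|b-\beta^\circ\|+C\eta$. By induction the iterates stay bounded, so $\nu^2=O(k+\sigma^2)$ and each step adds at most $\eta$. After a constant number of steps, $\|b-\beta_j^{ols}\|\le C\eta$, with $C$ independent of $\eta$. For diagonal $\Sigma$, the vectors $w_i=\Sigma_{ii}^{-1/2}e_i$ are estimated from scalar means. The rest of the proof of Lemma \ref{lem:warm} uses only scalar means, for which $n\ge C(k+\sigma^2)K$ suffices.

\emph{Stage 2.} Let $\ell=\lceil\log(e+k/\sigma^2)\rceil$. The loop has $O(\ell)$ rounds. Give each round a fresh batch of size $\asymp n/\ell$ with $\ell K$ blocks. In block $j$, use the ideal update $\beta_j+h\E[\res(B)J_j]$, without clipping, and project onto $\mathcal C_j$ after thresholding. If all block errors are at most $a/\sqrt k$ and $a\ge\sigma$, then \eqref{eq:var} allows $\nu=Ca$. By Lemma \ref{lem:contr}, the new block errors are at most
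\[
(1-2q)a/\sqrt k+Ca\ell\sqrt{sK/n}\le(1-q)a/\sqrt k .
\]
Hence $\|\tilde B-B^*\|\le\sigma$, except with probability $O(\ell kp\,e^{-c\ell K})\le\delta/3$.

\emph{Stage 3.} Use the same update and redefine $\omega=\sqrt{sK/n}$. Then \eqref{eq:rec} and its consequence hold unchanged, except with probability $kp\sum_{l\ge1}e^{-clK}\le\delta/3$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:low}]
(a) Let $t=\sigma/(2L\sqrt n)$ and $\theta_j=\Sigma^{1/2}\bar\beta_j+t\xi$, with $\xi$ uniform on $\{\pm1\}^p$. Two sign vectors that differ in one place give data laws with Kullback--Leibler divergence at most $nL^2(2t)^2/(2\sigma^2)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So each sign of $\Sigma^{1/2}(\hat\beta_j-\bar\beta_j)$ disagrees with $\xi$ with probability at least $1/4$. The number of disagreements is at most $p$ and has mean at least $p/4$. It is therefore at least $p/8$ with probability at least $1/7$. On that event the error is at least $t\sqrt{p/8}\ge\frac\sigma{6L}\sqrt{p/n}$.

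(b) Draw $B^*$ uniformly from the sphere of radius $R$ in $\R^{kp}$. Given the $x$'s and $z$'s, the responses are $n$ linear functions of $B^*$. Let $P$ be the projection onto their common kernel, whose dimension is at least $kp/2$. Then $\E\|PB^*\|^2\ge R^2/2$, so $\|PB^*\|\ge R/2$ with probability at least $1/3$. The reflection $B^*\mapsto B^*-2PB^*$ preserves the prior, the data and $\|PB^*\|$. For at least one of the two reflected points, the error is at least $\|PB^*\|$. This gives probability $1/6$.

In both parts, some parameter in the support of the prior is at least as bad as the average.
\end{proof}

\section{Conclusion}\label{sec:con}

We have shown that each component of model \eqref{eq:model} can be estimated at the rate of a single linear regression, with an optimal number of observations and only four moments on the variates. For product designs this holds for all bounded identifiable parameters with non-vanishing average derivative, including those about which linear regression gives no information. The results are theoretical, and we have not run experiments.

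Three problems remain. 1) Our constants come partly from compactness, and the algorithm needs bounds on the model constants and on $\sigma$, whereas SLS needs no tuning. An adaptive version with explicit constants would be useful. 2) For discrete or dependent coordinates, the exponent in the running time of Theorem \ref{thm:B} depends on the constants, and we do not know whether this is necessary. 3) We do not know which other dependent designs allow all parameters to be recovered efficiently from $O(kp)$ observations.

\end{document}
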